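\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Limits of Integrability for Optimal Controls of Backward Stochastic Systems Driven by Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Zhang gave an $L^2$ estimate for the stochastic Hamilton system of the backward linear-quadratic (BLQ) problem driven by the Teugels martingales of a L\'evy process with an exponential moment. We show that this integrability cannot be improved if the process has jumps and has either a Gaussian part or a L\'evy measure with a nonzero absolutely continuous part. For each such process there is a scalar problem with constant coefficients in which the worst tail of the optimal control, over terminal values bounded by one, has exact order $r^{-2}$. Moreover, any prescribed superquadratic moment is infinite for some bounded terminal value. The proof shows that the orthonormal polynomials of a determinate measure with a nonzero absolutely continuous part are never an unconditional basis of $L^p$, $1<p<\infty$, $p\ne2$. For problems with deterministic coefficients and finitely many Teugels integrands in the drift, we give a necessary and sufficient condition on the L\'evy process for $L^p$ estimates. We construct compound Poisson processes with singular continuous jump laws that satisfy it for every finite $p>2$.
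\end{abstract}

\section{Introduction}

The optimal control of a linear-quadratic problem is read off from a stochastic Hamilton system, which is a coupled forward-backward stochastic differential equation (FBSDE). Convexity makes the solution square integrable. Higher moments are needed to estimate the chance of a very large control, or the loss caused by bounding the control, and convexity does not supply them.

Control of backward stochastic differential equations (BSDEs) driven by Brownian motion was studied by Dokuchaev and Zhou \cite{DZ}, and Lim and Zhou \cite{LZ} solved the backward linear-quadratic (BLQ) problem by a Riccati equation. For L\'evy noise, Nualart and Schoutens \cite{NS} proved a representation theorem in terms of Teugels martingales, and Bahlali, Eddahbi and Essaky \cite{BEE} treated BSDEs driven by these martingales and a Brownian motion. Tang and Zhang \cite{TZ} obtained the maximum principle for such BSDEs and applied it to the BLQ problem; see \cite{ZMT} for an extension to games. Their last theorem \cite[Theorem 5.6]{TZ} bounds the $L^2$ norm of the solution of the Hamilton system by the $L^2$ norm of the terminal value $\xi$.

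Yong \cite{Yong} later asked when an $L^2$ solution of a Brownian FBSDE is an $L^p$ solution for some $p>2$. Meng and Yang \cite{MY} give a positive answer when $L^2$ estimates hold and the diffusion coefficient depends weakly enough on the martingale integrand. For Poisson random measures, $L^p$ estimates under additional hypotheses appear in Li and Wei \cite{LW} and in Zheng and Shi \cite{ZS}. For example, \cite[Proposition 3.2]{LW} requires bounds on the forward noise coefficients that do not involve the martingale integrands.

These results do not apply to the system in \cite{TZ}. Its cost gives each Teugels martingale a separate weight $G^i$. Hence its adjoint equation contains the multiplier $(G^i)$ of an orthogonal polynomial expansion, which is a nonlocal operator in the jump size. Such multipliers are known to behave badly for classical measures. Hermite and Laguerre polynomials are not bases of $L^p$ for $p\neq 2$ \cite{Pol}. The theorem of Kadec and Pe\l czy\'nski \cite{KP} and its variants \cite{KN,AACV} exclude unconditional bases whose norms in two different $L^p$ spaces are comparable, and this applies to Jacobi polynomials. These arguments use estimates on the individual polynomials, which are not available for a general L\'evy measure.

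In this paper we prove that square integrability is the best general conclusion. Suppose that the L\'evy process has an exponential moment, that it has jumps, and that it has either a Gaussian part or a L\'evy measure with a nonzero absolutely continuous part. This covers every process with jumps admitted in \cite{TZ}, as well as the gamma, variance gamma and Meixner processes. Theorem \ref{main} gives a scalar BLQ problem with constant coefficients whose optimal control satisfies
\[
\sup_{|\xi|\le1}\PP(|u_t|>r)\asymp r^{-2},\qquad r\ge1,
\]
at each time $t>0$. Thus Chebyshev's inequality is sharp even for bounded data. For a suitable bounded $\xi$, even $\EE\,u_t^2\log\log(3+|u_t|)$ is infinite. The weights $G^i$ take only two values, which may be arbitrarily small or arbitrarily close, and the horizon is arbitrary. When the two values coincide, bounded data give a bounded control.

The case of a Gaussian part is elementary. It uses the familiar fact that $\EE(\int |q|^2dt)^{p/2}$ does not control $\EE\int|q|^pdt$. The main work is the pure jump case, which rests on Theorem \ref{poly}. That theorem concerns any determinate measure with a nonzero absolutely continuous part, with no further condition on the density, the singular part or the support. We know of no earlier result of this generality. Its proof uses the universality theorem of Eichinger, Luki\'c and Simanek \cite{ELS}. Passing from polynomial multipliers to a continuous scaling limit is a classical idea; see Igari \cite{Ig}. The new difficulty is to make one multiplier work on a set of positive measure, although the Christoffel--Darboux kernel grows at an unknown rate at each point.

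We also show that a hypothesis on the L\'evy process is needed. For deterministic coefficients with finitely many Teugels integrands in the drift, Theorem \ref{crit} characterizes the processes for which the $L^p$ estimate always holds. Theorem \ref{haar} constructs such processes with nonatomic jump laws. Their orthonormal polynomials are small perturbations of a Haar system. The closest examples we know are the discrete measures with bounded Dirichlet kernels of Obermaier and Szwarc \cite{OS}.

Section 2 collects notation and quoted results. Section 3 states the control problem and solves a scalar model. Section 4 proves the lower bound for orthogonal polynomials, and Section 5 applies it to BLQ problems. Section 6 contains the criterion for $L^p$ estimates and the singular example.

\section{Notation and preliminaries}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion and $L$ an independent real L\'evy process, and let $(\mathcal F_t)$ be their augmented filtration. Denote by $\sigma\ge0$ the Gaussian coefficient of $L$ and by $\nu$ its L\'evy measure. In \cite{TZ} one has $\sigma>0$. Throughout, $L$ is not deterministic and
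\[
\int_{|x|>1}e^{\lambda|x|}\nu(dx)<\infty\quad\text{for some }\lambda>0.
\]
The finite measure $\mu=\sigma^2\delta_0+x^2\nu(dx)$ is then determinate, that is, determined by its moments. Polynomials are dense in $L^2$ of any determinate measure \cite{Akh}. We use the following notation.

\begin{itemize}
\item $\varphi_1,\varphi_2,\dots$: the orthonormal polynomials of $\mu$, with $\deg\varphi_i=i-1$. The list is finite if $\mu$ has finite support.
\item $f^i=\int f\varphi_i\,d\mu$ and $P_Sf=\sum_{i\in S}f^i\varphi_i$, for $f\in L^2(\mu)$ and a set $S$ of indices. The family of all index sets carries the product topology.
\item $\|f\|=\|f\|_{L^2(\mu)}$ and $[f]_p=(\int|xf(x)|^p\nu(dx))^{1/p}\in[0,\infty]$. For sequences, $\|z\|$ is the $l^2$ norm.
\item $|Y|$: the Lebesgue measure of $Y\subset\RR$. Also $\sinc t=\sin(\pi t)/(\pi t)$.
\item A \emph{superquadratic function}: a continuous nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(r)/r^2\to\infty$ as $r\to\infty$.
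\item $c,C$: positive constants that may change from line to line. The exponent $p$ is always finite.
\end{itemize}

Let $\sigma W^0$ be the Brownian part of $L$, with $W^0=0$ if $\sigma=0$, and let $\widetilde{\mathcal N}$ be the compensated jump measure. For predictable $f$ with $\EE\int_0^T\|f_s\|^2ds<\infty$, put
\[
(f\cdot H)_t=\sigma\int_0^tf_s(0)\,dW^0_s+\int_0^t\!\!\int xf_s(x)\,\widetilde{\mathcal N}(ds,dx).
\]
The orthonormal Teugels martingales are $H^i=\varphi_i\cdot H$, so that $f\cdot H=\sum_i\int f^i_s\,dH^i_s$. Every square integrable martingale starting at zero has the form $\int q\,dW+f\cdot H$; see \cite{NS,BEE}.

\begin{lem}[\textbf{Moments of stochastic integrals}]\label{kun}
For $p\ge2$ and $X=\int q\,dW+f\cdot H$, with constants depending only on $p$,
\[
\EE\sup_{t\le T}|X_t|^p\asymp\EE\Big(\int_0^T(|q_t|^2+\|f_t\|^2)dt\Big)^{p/2}+\EE\int_0^T[f_t]_p^p\,dt.
\]
\end{lem}
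The upper bound is Kunita's inequality \cite{Kun}. The lower bound follows from the Burkholder--Davis--Gundy inequality, since $\sum_t|\Delta X_t|^p\le[X,X]_T^{p/2}$ and $\EE\langle X\rangle_T^{p/2}\le C\,\EE[X,X]_T^{p/2}$.

\begin{lem}[\textbf{\cite{KrP}, $L^p$ estimate for BSDEs}]\label{bsde}
Let $p\ge2$ and $\xi\in L^p(\mathcal F_T)$. Consider a BSDE driven by $W$ and $(H^i)$ with terminal value $\xi$. If its generator vanishes at zero and is uniformly Lipschitz in $(y,q,z)$, with the $l^2$ norm on $z$, then its solution satisfies
\[
\EE\sup_{t\le T}|y_t|^p+\EE\Big(\int_0^T(|q_t|^2+\|z_t\|^2)dt\Big)^{p/2}\le C\,\EE|\xi|^p.
\]
\end{lem}

In the next lemma and in Section 4, $\mu$ is any determinate probability measure on $\RR$, with Lebesgue decomposition $w(x)dx+\mu_{\rm s}$. Multiplying $\mu$ by a constant does not change $P_S$, so the normalization is harmless. Define
\[
\psi_i(x)=\int\frac{\varphi_i(y)-\varphi_i(x)}{y-x}\mu(dy),\quad
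K_n(x,y)=\sum_{i\le n}\varphi_i(x)\varphi_i(y),\quad
\tau_n=\sum_{i\le n}(\varphi_i^2+\psi_i^2).
\]

\begin{lem}[\textbf{\cite{ELS}, Bulk universality}]\label{els}
For Lebesgue almost every $y$ with $w(y)>0$, the ratio $\tau_n(y)/K_n(y,y)$ has a finite limit $\kappa(y)\ge1$, and
\[
\frac{1}{K_n(y,y)}K_n\Big(y,\,y+\frac{t}{w(y)K_n(y,y)}\Big)\longrightarrow\sinc t
\]
locally uniformly in $t\in\RR$ as $n\to\infty$.
\end{lem}
These are formula (1.16) and Theorem 1.2 of \cite{ELS}. They apply because the Stieltjes transform of $\mu$ has a finite nontangential limit almost everywhere, with imaginary part $\pi w$.

\section{Formulation of the problem and preliminary lemmas}

Given $\xi\in L^2(\mathcal F_T)$, the BLQ problem of \cite{TZ} has the finite-dimensional state equation
\begin{equation}\label{state}
dy=-\Big(Ay+\sum_jB^jq^j+\sum_iC^iz^i+Du\Big)dt+\sum_jq^jdW^j+\sum_iz^idH^i,\quad y_T=\xi.
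\end{equation}
One minimizes, over predictable square integrable $u$, the cost
\[
J(u)=\langle My_0,y_0\rangle+\EE\int_0^T\Big(\langle Ey,y\rangle+\sum_j\langle F^jq^j,q^j\rangle+\sum_i\langle G^iz^i,z^i\rangle+\langle Nu,u\rangle\Big)dt.
\]

\begin{ass}\label{A}
The coefficients are deterministic, measurable, and bounded uniformly in time and in $i$. Only finitely many $C^i$ are nonzero. The matrices $M,E,F^j,G^i,N$ are symmetric and nonnegative, and $N$ is uniformly positive.
\end{ass}

The Hamilton system consists of \eqref{state} and
\begin{equation}\label{adj}
\begin{split}
dk&=(A^*k-Ey)dt+\sum_j(B^{j*}k-F^jq^j)dW^j+\sum_i(C^{i*}k_--G^iz^i)dH^i,\\
k_0&=-My_0,\qquad u=N^{-1}D^*k_-.
\end{split}
\end{equation}
Our $k$ is half the adjoint process of \cite{TZ}. The formula for $u$ is printed there with a minus sign, but stationarity of the Hamiltonian gives the sign above.

Suppose that \eqref{state}--\eqref{adj} has a square integrable solution, and let $v$ be another control with state $y^v$. It\^o's formula for $\langle k,y^v-y\rangle$ shows that the linear term in the expansion of $J(v)$ about $u$ vanishes. Therefore
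\begin{equation}\label{gap}
J(v)-J(u)\ge\EE\int_0^T\langle N(v-u),v-u\rangle dt.
\end{equation}
So $u$ is the unique optimal control, and the solution is unique. The estimate of \cite{TZ} is the case $p=2$ of
\begin{equation}\label{Lp}
\EE\sup_{t\le T}|k_t|^p+\EE\sup_{t\le T}|y_t|^p+\EE\Big(\int_0^T(|q|^2+\|z\|^2)dt\Big)^{p/2}\le C\,\EE|\xi|^p,\qquad\xi\in L^p.
\end{equation}
Our lower bounds concern the following scalar case.

\begin{pro}\label{model}
Fix $\gamma\ge0$, $\varepsilon>0$ and an index set $S$. Minimize
\[
J(u)=\EE\int_0^T\Big(u^2+\gamma|q|^2+\gamma\|z\|^2+\varepsilon\sum_{i\in S}|z^i|^2\Big)dt
\]
subject to $dy=-u\,dt+q\,dW+\sum_iz^idH^i$ and $y_T=\xi$.
\end{pro}

\begin{lem}\label{explicit}
Write $X_t=\EE[\xi|\mathcal F_t]=\EE\xi+\int_0^t\hat q\,dW+(f\cdot H)_t$, and put
\[
\alpha(t)=\frac{\gamma}{1+\gamma(T-t)},\qquad
\beta(t)=\frac{\varepsilon}{(1+\gamma(T-t))(1+(\gamma+\varepsilon)(T-t))}.
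\]
The solution of Problem \ref{model} is given by
\[
k=-\int\alpha\,dX-(\beta P_Sf)\cdot H,\qquad y_t=X_t+(T-t)k_t,\qquad u=k_-.
\]
Moreover $\EE k_t^2\le(\gamma+\varepsilon)^2\EE\xi^2$ and
\begin{equation}\label{rest}
\sup_{t\le T}\big|k_t+((\beta P_Sf)\cdot H)_t\big|\le2\gamma\sup_{t\le T}|X_t|.
\end{equation}
\end{lem}
\begin{proof}
Let $G^i=\gamma+\varepsilon1_S(i)$. The integrand of $k$ against $H^i$ is $-G^if^i/(1+G^i(T-t))$. Since $dy=-k\,dt+dX+(T-t)dk$, we get
\[
z^i=\frac{f^i}{1+G^i(T-t)},\qquad q=\frac{\hat q}{1+\gamma(T-t)}.
\]
Hence $dk=-\gamma q\,dW-\sum_iG^iz^idH^i$ and $k_0=0$, which is \eqref{adj}. The $L^2$ bound follows from the It\^o isometry. Integration by parts in $\int\alpha\,dX$ gives \eqref{rest}, because $\alpha$ is nondecreasing and $0\le\alpha\le\gamma$.
\end{proof}

Note that $u_t=k_t$ a.s.\ for each fixed $t$. If $S=\emptyset$, then \eqref{rest} gives $|u|\le2\gamma\|\xi\|_\infty$.

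The next lemma isolates the effect of one jump. Let $I$ be a compact interval with $0\notin I$ and $\nu(I)>0$. Let $\vartheta$ be the first time that $L$ has a jump with size in $I$. Let $\mathcal G$ be the $\sigma$-field generated by $W$, $W^0$ and the jumps with size outside $I$.

\begin{lem}\label{jump}
In Lemma \ref{explicit}, suppose that $|\xi|\le1$ and $f_s=1_{\{s\le\theta\}}g_s$, where $\theta$ is a stopping time and $g$ is deterministic with $\int_0^T\|g_s\|^2ds\le1$. Suppose also that $\theta\ge\vartheta\wedge T$ on an event $\Omega_0\in\mathcal G$ of probability at least $3/4$. Then
\[
\PP(|u_t|>r)\ge c\int_0^t\mu\{x\in I:|P_Sg_s(x)|>Cr\}\,ds,\qquad r\ge1,\ 0<t\le T,
\]
where $c,C$ depend only on $L,I,T,\gamma,\varepsilon$.
\end{lem}
\begin{proof}
Put $\tilde g=\beta P_Sg$ and write
\[
(\tilde g\cdot H)_t=\sum_{s\le t,\ \Delta L_s\in I}\Delta L_s\,\tilde g_s(\Delta L_s)+R_t.
\]
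The process $R$ is $\mathcal G$-measurable. It is the sum of a martingale of $L^2$ norm at most $\varepsilon$ and a deterministic compensator bounded by $\varepsilon(T\nu(I))^{1/2}$. By Doob's inequality there are a constant $C_0$ and an event $\Omega_1\in\mathcal G$, with $\Omega_1\subset\Omega_0$ and $\PP(\Omega_1)\ge1/2$, on which $\sup|R|\le C_0$.

Suppose that $\Omega_1$ occurs and that $[0,t]$ contains exactly one jump with size in $I$, at time $s$ and of size $x$. Then $s=\vartheta\le\theta$, and \eqref{rest} gives
\[
|k_t|\ge|(\tilde g\cdot H)_{t\wedge\theta}|-2\gamma\ge\beta(0)|x|\,|P_Sg_s(x)|-C_0-2\gamma.
\]
The jumps with size in $I$ are independent of $\mathcal G$. The probability that there is exactly one in $[0,t]$, and that $(s,x)$ lies in a given subset of $[0,t]\times I$, is $e^{-t\nu(I)}$ times the $ds\otimes\nu$ measure of that subset. On $I$, the function $|x|$ is bounded below and $\nu$ is comparable to $\mu$. The claim follows.
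\end{proof}

\section{Lower bounds for polynomial projections}

In this section $\mu=w\,dx+\mu_{\rm s}$ is a determinate probability measure and $I$ is a compact interval with $\int_Iw\,dx>0$. Put
\[
h_n=\int_IK_n(y,y)\,\mu(dy),\qquad h_0=0.
\]
Then $0\le h_{n+1}-h_n\le1$. Since $(\varphi_i)$ is complete, $h_n$ tends to the trace of multiplication by $1_I$, which is infinite.

We first show that growth of the average $h_n$ forces growth of $\tau_n$ at every point of $I$. The starting identity is classical \cite{Akh}, and its use together with $\tau_n$ comes from subordinacy theory \cite{JL,ALS}.

\begin{lem}\label{clock}
For all $x\in I$ and $n<n'$,
\[
h_{n'}-h_n\le4+8|I|\big(\tau_{n'}(x)-\tau_n(x)\big).
\]
\end{lem}
\begin{proof}
Expand the polynomial $y\mapsto(\varphi_j(y)-\varphi_j(x))/(y-x)$ in the $\varphi_i$, $i<j$. To compute its coefficients, write $\varphi_i(y)=\varphi_i(x)+(\varphi_i(y)-\varphi_i(x))$ and use that $\varphi_j$ is orthogonal to polynomials of lower degree. This gives
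\begin{equation}\label{vp}
\varphi_j(y)=\varphi_j(x)+(y-x)\sum_{i<j}\big[\psi_j(x)\varphi_i(x)-\varphi_j(x)\psi_i(x)\big]\varphi_i(y).
\end{equation}
Put $r_j=(\varphi_j(x)^2+\psi_j(x)^2)^{1/2}$. Call a block $\mathcal J$ of consecutive indices \emph{light} if $\sum_{j\in\mathcal J}r_j^2\le1/(2|I|)$. For such a block let $\mathbf v(y)=(\varphi_j(y))_{j\in\mathcal J}$. Let $\Pi$ be the orthogonal projection of $\RR^{\mathcal J}$ onto the span of $(\varphi_j(x))_{j\in\mathcal J}$ and $(\psi_j(x))_{j\in\mathcal J}$.

In \eqref{vp}, the first term and the terms with $i<\min\mathcal J$ lie in that span. Hence
\[
(\Id-\Pi)\mathbf v(y)=(y-x)(\Id-\Pi)\mathsf T\mathbf v(y)
\]
for a matrix $\mathsf T$ with $|\mathsf T_{ji}|\le r_jr_i$. Its norm is at most $1/(2|I|)$. For $y\in I$ we get $|(\Id-\Pi)\mathbf v(y)|\le\frac12|\mathbf v(y)|$. By orthonormality,
\[
\int_I|\mathbf v|^2d\mu\le\frac43\int_\RR|\Pi\mathbf v|^2d\mu=\frac43\operatorname{rank}\Pi\le\frac83.
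\]
Now cut $(n,n']$ into blocks from the left, closing each block as soon as it ceases to be light. There are at most $1+2|I|(\tau_{n'}(x)-\tau_n(x))$ blocks. Each is a light block, possibly empty, followed by at most one index. So each contributes at most $8/3+1<4$ to $h_{n'}-h_n$.
\end{proof}

Fix a Borel set $Y\subset I$ with $|Y|>0$ and $\mu_{\rm s}(Y)=0$, and a number $b\ge1$, such that every $y\in Y$ is a density point of $Y$, satisfies the conclusions of Lemma \ref{els}, and has
\[
b^{-1}\le w(y)\le b,\qquad\kappa(y)\le b.
\]
The next lemma finds a projection that spreads a function of small support over $Y$.

\begin{lem}\label{spread}
There are $c_*,C_*>0$ with the following property. For all integers $m,n_*\ge1$ there are a finite set $S\subset(n_*,\infty)$ and a Borel function $g$ such that
\begin{equation}\label{test}
|g|\le b1_Y,\qquad\mu\{g\ne0\}\le C_*/m,
\end{equation}
and $\int_Y|P_Sg|\,d\mu\ge c_*/\sqrt m$.
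\end{lem}
\begin{proof}
\emph{Step 1: blocks.} For an integer $R\ge10$ and $1\le l\le m+1$, put
\[
n_l=\min\{n:h_n\ge lR\},\qquad\lambda_l=\lambda_l(y)=w(y)K_{n_l}(y,y).
\]
Then $n_l\ge R$ and $lR\le h_{n_l}<lR+1$. In particular $\int_Y\lambda_{m+1}dy\le3mR$. With $a=\max(1,6/|Y|)$, the set
\[
Y_R=\{y\in Y:\lambda_{m+1}(y)\le amR\}
\]
has $|Y_R|\ge|Y|/2$. Below, $o(\cdot)$ refers to $R\to\infty$ with $m$ and $y$ fixed, along those $R$ for which $y\in Y_R$.

Lemma \ref{clock} gives $\tau_{n_{l+1}}(y)-\tau_{n_l}(y)\ge R/(16|I|)$. Lemma \ref{els} gives $\tau_{n_l}(y)=\kappa(y)\lambda_l/w(y)+o(R)$. So for large $R$,
\begin{equation}\label{band}
\lambda_{l+1}-\lambda_l\ge c_0R\quad(1\le l\le m),\qquad c_0=\frac1{32b^2|I|}.
\end{equation}
If $|x-y|\le1/R$, then $\lambda_l|x-y|\le am$. Hence Lemma \ref{els} also gives, uniformly for these $x$,
\begin{equation}\label{kernel}
K_{n_l}(y,x)=\frac1{w(y)}\int_0^{\lambda_l}\cos(\pi t(x-y))\,dt+o(R).
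\end{equation}

\emph{Step 2: one bump.} Let $\Pi_l=P_{(n_l,n_{l+1}]}$ and $\delta=1/(amR)$. For $v\in\RR$ put
\[
e_v=w^{-1}1_{Y\cap[v-\delta/2,\,v+\delta/2)}.
\]
Since $y$ is a density point, $|[y-1/R,y+1/R]\setminus Y|=o(1/R)$. Integrating \eqref{kernel}, we obtain, uniformly for $|s|\le1/(2R)$,
\[
(\Pi_le_{y+s})(y)=\frac{\delta}{w(y)}\Lambda_l(s)+o(1),\qquad
\Lambda_l(s)=\int_{\lambda_l}^{\lambda_{l+1}}\cos(\pi ts)\sinc(t\delta/2)\,dt.
\]
In the last integral $0\le t\delta\le1$, so $\sinc(t\delta/2)\ge2/\pi$. The function $\chi(s)=(1-2R|s|)_+$ has the nonnegative transform
\[
\hat\chi(t)=\int\chi(s)\cos(\pi ts)\,ds=\frac1{2R}\sinc^2\Big(\frac t{4R}\Big).
\]
Testing $\Lambda_l$ against $\chi(s)\cos(\pi\lambda_ls)$ and using \eqref{band}, we find
\begin{align*}
\int_{|s|\le1/(2R)}|\Lambda_l(s)|\,ds
&\ge\frac12\int_{\lambda_l}^{\lambda_{l+1}}\big[\hat\chi(t-\lambda_l)+\hat\chi(t+\lambda_l)\big]\sinc(t\delta/2)\,dt\\
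&\ge\frac1{2\pi}\int_0^{c_0}\sinc^2(t/4)\,dt=:c_1.
\end{align*}
Thus, for each $y\in Y$ and all sufficiently large $R$ with $y\in Y_R$,
\begin{equation}\label{avg}
R\int_{|s|\le1/(2R)}|(\Pi_le_{y+s})(y)|\,ds\ge\frac{c_1}{2abm},\qquad1\le l\le m.
\end{equation}
By dominated convergence, the measure of the set of $y\in Y_R$ where \eqref{avg} fails tends to zero. Fix $R>n_*$ so large that \eqref{avg} holds on a set $Y'\subset Y$ with $|Y'|\ge|Y|/4$.

\emph{Step 3: randomization.} Let $U$ be uniform on $[0,1]$, and let $\eta_l$ and $\eta'_j$ be symmetric random signs, all independent. Put
\[
g=\sum_{j\in\mathbb Z}\eta'_j\,e_{(U+j)/R}.
\]
The summands have disjoint supports, and at most $R|I|+2$ of them are nonzero. So \eqref{test} holds with $C_*=b(|I|+2)$.

For $y\in Y'$ let $v(y)$ be the point $(U+j)/R$ nearest to $y$. Then $v(y)-y$ is uniform on $[-1/(2R),1/(2R)]$. Average out the signs of all other bumps by Jensen's inequality, and then apply the Khintchine and Cauchy--Schwarz inequalities. By \eqref{avg},
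\[
\EE\Big|\sum_{l=1}^m\eta_l(\Pi_lg)(y)\Big|
\ge\EE\Big|\sum_{l=1}^m\eta_l(\Pi_le_{v(y)})(y)\Big|
\ge\frac c{\sqrt m}\sum_{l=1}^m\EE|(\Pi_le_{v(y)})(y)|\ge\frac c{\sqrt m},
\]
with constants independent of $m$ and $R$. Integrate over $Y'$, noting that $\mu(Y')\ge|Y|/(4b)$. For some realization, $\int_Y|\sum_l\eta_l\Pi_lg|\,d\mu\ge c/\sqrt m$. Finally $\sum_l\eta_l\Pi_l=P_{S_+}-P_{S_-}$ for two finite sets $S_\pm\subset(n_*,\infty)$, and one of them has the required property.
\end{proof}

\begin{thm}\label{poly}
Let $\mu$ be determinate and let $I$ be a compact interval with $\int_Iw\,dx>0$. Let $\omega$ be a real Borel function on $I$ with $|\omega|$ bounded above and away from zero. For $S$ in a dense $G_\delta$ family of subsets of $\NN$, the functions $f_V=P_S(\omega1_V)$ have the following properties.

(i) For every $r\ge1$ there is a Borel set $V\subset I$ with $\mu\{x\in I:|f_V(x)|>r\}\ge c/r^2$, where $c>0$ does not depend on $r$.

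(ii) For every superquadratic $\Phi$ there is a Borel set $V\subset I$ with $\int_I\Phi(|f_V|/n)\,d\mu=\infty$ for all $n\ge1$.
\end{thm}
\begin{proof}
Let $\mathcal O_m$ consist of the sets $S$ for which some $g$ satisfying \eqref{test} has $\int_Y|P_Sg|\,d\mu>c_*/(3\sqrt m)$. It is open, because $S\mapsto P_Sg$ is continuous into $L^2(\mu)$. To see that it is dense, let $S_0\subset[1,n_*]$ and take $S,g$ from Lemma \ref{spread}. Since $P_S=P_{S_0\cup S}-P_{S_0}$, one of $S_0\cup S$ and $S_0$ lies in $\mathcal O_m$. By Baire's theorem $\bigcap_m\mathcal O_m$ is a dense $G_\delta$. Fix $S$ in it.

(i) Given $m$, take the corresponding $g$ and put $Z=\{g\ne0\}$. The operator $P_S$ is self-adjoint. So for one of the two sets $V=\{y\in Y:\pm\omega P_Sg>0\}$ we have
\[
\int_Z|f_V|\,d\mu\ge\frac1b\Big|\int f_Vg\,d\mu\Big|=\frac1b\Big|\int_V\omega P_Sg\,d\mu\Big|\ge\frac{c_2}{\sqrt m},
\]
where $c_2=c_*\inf|\omega|/(6b)$. Choose $m=\lceil(2C_*r/c_2)^2\rceil$. Then $r\mu(Z)\le c_2/(2\sqrt m)$, and therefore
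\[
\frac{c_2}{2\sqrt m}\le\int_{Z\cap\{|f_V|>r\}}|f_V|\,d\mu\le\|f_V\|\;\mu\{x\in I:|f_V|>r\}^{1/2}.
\]
Since $\|f_V\|\le\sup|\omega|$ and $m\le Cr^2$, this proves (i), with $V\subset Y$.

(ii) The Borel subsets of $Y$, modulo null sets, form a complete metric space with distance $\mu(V\triangle V')$. By Fatou's lemma the families
\[
\mathcal C_n=\Big\{V:\int_I\Phi(|f_V|/n)\,d\mu\le n\Big\}
\]
are closed. If (ii) fails, they cover the space. Then some $\mathcal C_n$ contains a ball, with centre $V_0$ and radius $\rho$, say.

The measure $\mu$ has no atoms in $Y$, so we can split $Y$ into finitely many sets $Y_1,\dots,Y_j$ of measure less than $\rho$. For any $V\subset Y$, apply the identity $1_{V'}=1_{V_0\cup V'}-1_{V_0\setminus V'}$ to each $V'=V\cap Y_i$. This writes $1_V$ as a signed sum of $2j$ indicators of members of $\mathcal C_n$. Hence
\[
\mu\{x\in I:|f_V|>2jnr\}\le2jn/\Phi(r)
\]
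for all $V\subset Y$ and all large $r$. This contradicts what was proved in (i).
\end{proof}

\begin{cor}\label{uncond}
The orthonormal polynomials of a determinate measure with a nonzero absolutely continuous part are not an unconditional basis of $L^p(\mu)$ for any $p\in(1,\infty)\setminus\{2\}$.
\end{cor}
\begin{proof}
Otherwise every $P_S$ is bounded on $L^p(\mu)$, and by self-adjointness also on the dual space. One of the two exponents exceeds $2$, contrary to Theorem \ref{poly}(ii) with $\omega=1$.
\end{proof}

\section{Applications in BLQ problems}

We return to the L\'evy process of Section 2.

\begin{thm}\label{main}
Suppose that $\nu\ne0$, and that $\sigma>0$ or $\nu$ has a nonzero absolutely continuous part. There is a set $S$, depending only on $\sigma$ and $\nu$, such that Problem \ref{model} has the following properties for all $T>0$, $\gamma\ge0$ and $\varepsilon>0$.

(i) There is $c>0$ such that for every $r\ge1$ some $\xi$ with $|\xi|\le1$ gives
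\[
\PP(|u_t|>r)\ge ct/r^2,\qquad0<t\le T.
\]
Every $\xi$ with $|\xi|\le1$ gives $\PP(|u_t|>r)\le(\gamma+\varepsilon)^2/r^2$.

(ii) For every superquadratic $\Phi$ there is $\xi$ with $|\xi|\le1$ such that
\[
\EE\,\Phi(|u_t|)=\EE\,\Phi(|y_t|)=\infty,\qquad0<t<T.
\]
If $\sigma>0$, one can take $S=\{1\}$. If $\nu$ has a nonzero absolutely continuous part, one can take any $S$ in a dense $G_\delta$ family, with $\xi$ the indicator of the event that $L$ has no jump with size in a suitable bounded set.
\end{thm}
\begin{proof}
The upper bound follows from Lemma \ref{explicit} and Chebyshev's inequality. Since $|y_t|\ge(T-t)|u_t|-1$ a.s., for (ii) it suffices to show that $\EE\,\Phi(|u_t|/n)=\infty$ for all $n$ and all $t>0$.

\emph{The absolutely continuous case.} Choose a compact interval $I$, with $0\notin I$, that is charged by the absolutely continuous part of $\nu$. Take $S$ from Theorem \ref{poly} with $\omega(x)=1/x$. For $V\subset I$, let $\theta\ge\vartheta$ be the first time of a jump with size in $V$, and put $\xi=1_{\{\theta>T\}}$. Then
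\[
X_t=1_{\{\theta>t\}}e^{-\nu(V)(T-t)},\qquad dX_t=-X_{t-}\,\widetilde{\mathcal N}(dt,V).
\]
So $f_s=1_{\{s\le\theta\}}g_s$ with $g_s=-e^{-\nu(V)(T-s)}\omega1_V$, and $\int_0^T\|g_s\|^2ds\le1/2$. Lemma \ref{jump} gives
\[
\PP(|u_t|>r)\ge ct\,\mu\{x\in I:|f_V(x)|>Cr\},\qquad r\ge1,
\]
with constants independent of $V$. Theorem \ref{poly}(i) now gives (i). For (ii), take $V$ from Theorem \ref{poly}(ii) and integrate this inequality against $d\Phi(r/n)$ over $r\ge1$.

\emph{The case $\sigma>0$.} Take $S=\{1\}$ and any $I$ as in Lemma \ref{jump}. Let $h\ge0$ be deterministic with $\int_0^Th^2ds\le1/4$. Let $\theta$ be the exit time of $\int h\,dW^0$ from $(-1,1)$, and put $\xi=\int_0^{T\wedge\theta}h\,dW^0$. The event $\Omega_0=\{\theta>T\}$ lies in $\mathcal G$ and has probability at least $3/4$ by Doob's inequality. Here $g_s=\sigma^{-1}h(s)1_{\{0\}}$, and $P_Sg_s$ is the constant $\sigma h(s)/\mu(\RR)$. Lemma \ref{jump} gives
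\begin{equation}\label{gauss}
\PP(|u_t|>r)\ge c\,|\{s\le t:h(s)>C_1r\}|,\qquad r\ge1,
\end{equation}
with constants independent of $h$. For (i), let $h=2C_1r$ on $[0,T\wedge(4C_1r)^{-2}]$ and $h=0$ elsewhere.

For (ii), choose $r_j\ge1$ with $\Phi(r_j)\ge8^jr_j^2$, and put $\ell_j=(T\wedge\frac12)4^{-j}(jr_j)^{-2}$ for $j\ge1$. Let $h=jr_j$ on $[2^{-j}T,2^{-j}T+\ell_j)$ and $h=0$ elsewhere. These intervals are disjoint, and $\int h^2ds\le1/6$. For $j\ge n$, the $j$th interval contributes at least $c2^j/j^2$ to $\int\Phi(h/n)ds$. So $\int_0^t\Phi(h/n)ds=\infty$ for all $n$ and all $t>0$. Integrating \eqref{gauss} as before proves (ii).
\end{proof}

The maximum principle of \cite{TZ} allows convex control domains such as $[-r,r]$. Let $J^*_r(\xi)$ be the value of Problem \ref{model} with this domain, and let $J^*(\xi)$ be the unconstrained value. If $S=\emptyset$ and $|\xi|\le1$, the two agree once $r\ge2\gamma$. For the sets $S$ of Theorem \ref{main}, the worst loss does not even tend to zero.

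\begin{cor}
In the setting of Theorem \ref{main},
\[
\inf_{r\ge1}\ \sup_{|\xi|\le1}\big(J_r^*(\xi)-J^*(\xi)\big)>0.
\]
\end{cor}
\begin{proof}
By \eqref{gap}, $J^*_r(\xi)-J^*(\xi)\ge r^2\int_0^T\PP(|u_t|>2r)\,dt$. Apply Theorem \ref{main}(i) at level $2r$.
\end{proof}

\section{Necessary and sufficient conditions for $L^p$ estimates}

We now determine when the estimate of \cite{TZ} extends to an exponent $p>2$. The sufficiency proof uses the Riccati decoupling of Lim and Zhou \cite{LZ}.

\begin{thm}\label{crit}
Let $L$ be as in Section 2 and let $p>2$. The following are equivalent.

(a) Estimate \eqref{Lp} holds for every BLQ problem satisfying Assumption \ref{A}, with a constant depending on the problem.

(b) For some $\gamma\ge0$ and $\varepsilon>0$, estimate \eqref{Lp} holds for Problem \ref{model} with every $S$, with a constant depending on $S$.

(c) At least one of $\sigma$ and $\nu$ is zero, and there is a constant $C$ such that
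\begin{equation}\label{U}
[P_Sf]_p\le C[f]_p\qquad\text{for all }S\text{ and all }f\in L^2(\mu).
\end{equation}
\end{thm}
\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} Theorem \ref{main} excludes the case $\sigma>0$, $\nu\ne0$. Let $f\in L^2(\mu)$ with $[f]_p<\infty$, and take $\xi=(f\cdot H)_t$. By \eqref{rest}, \eqref{Lp} and both bounds in Lemma \ref{kun},
\[
t\,[P_Sf]_p^p\le C\big(t\,[f]_p^p+t^{p/2}\|f\|^p\big),
\]
where $C$ does not depend on $t$ or $f$. Divide by $t$ and let $t\to0$. This shows that the least constant $C_S$ in $[P_Sf]_p\le C_S[f]_p$ is finite.

By Fatou's lemma the families $\{S:C_S\le n\}$ are closed. By Baire's theorem there are $n$, $n_0$ and $S_0\subset[1,n_0]$ such that $C_{S_0\cup S'}\le n$ for all $S'\subset(n_0,\infty)$. Hence $C_S\le2n+\sum_{i\le n_0}C_{\{i\}}$ for every $S$.

\emph{(c) implies (a).} To shorten formulas, count the $W^j$ among the $H^i$, and correspondingly $B^j,F^j,q^j$ among $C^i,G^i,z^i$.

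If $0\le a_i\le1$, then $\sum_ia_if^i\varphi_i=\int_0^1P_{\{i:a_i>s\}}f\,ds$. So \eqref{U} extends to all bounded multipliers, with constant $2C\sup|a_i|$. Apply this to each matrix entry in Lemma \ref{kun}. For uniformly bounded deterministic matrices $\Theta^i(t)$ we obtain
\begin{equation}\label{transform}
\EE\sup_t\Big|\sum_i\int_0^t\Theta^i\zeta^idH^i\Big|^p\le C\,\EE\sup_t\Big|\sum_i\int_0^t\zeta^idH^i\Big|^p.
\end{equation}

For a symmetric matrix $\Sigma\ge0$, put $\Gamma^i=(\Id+\Sigma G^i)^{-1}$ and
\[
\Psi^i(\Sigma)=\Gamma^i\Sigma=\Sigma^{1/2}(\Id+\Sigma^{1/2}G^i\Sigma^{1/2})^{-1}\Sigma^{1/2}.
\]
Then $0\le\Psi^i(\Sigma)\le\Sigma$ and $\Gamma^i=\Id-\Psi^i(\Sigma)G^i$. Consider
\[
-\dot\Sigma=A\Sigma+\Sigma A^*-\Sigma E\Sigma+\sum_iC^i\Psi^i(\Sigma)C^{i*}+DN^{-1}D^*,\qquad\Sigma(T)=0.
\]
If $\Psi^i$ is evaluated at the positive part of $\Sigma$, the right side is locally Lipschitz on symmetric matrices. The local solution satisfies a Lyapunov equation with coefficient $A-\frac12\Sigma E$ and a nonnegative source, so it is nonnegative. Then $-\frac d{dt}\operatorname{tr}\Sigma\le C(1+\operatorname{tr}\Sigma)$. Hence a bounded solution $\Sigma\ge0$ exists on $[0,T]$, and the $\Gamma^i(t)$ are uniformly bounded.

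Let $(\tilde y,\zeta)$ solve
\[
d\tilde y=-\Big((A-\Sigma E)\tilde y+\sum_iC^i\Gamma^i\zeta^i\Big)dt+\sum_i\zeta^idH^i,\qquad\tilde y_T=\xi.
\]
Lemma \ref{bsde} bounds the $p$th moments of $\sup|\tilde y|$ and $(\int\|\zeta\|^2dt)^{1/2}$ by $C\,\EE|\xi|^p$. The equation gives the same bound for the supremum of its martingale part. By \eqref{transform}, the bound also holds for the supremum of $|\sum_i\int G^i\Gamma^i\zeta^idH^i|$.

Now substitute
\begin{equation}\label{dec}
y=\Sigma k+\tilde y,\qquad z^i=\Gamma^i(\Sigma C^{i*}k_-+\zeta^i)
\end{equation}
in \eqref{adj}, and start from $k_0=-(\Id+M\Sigma(0))^{-1}M\tilde y_0$. This is a linear SDE for $k$ with forcing term $-\int E\tilde y\,dt-\sum_i\int G^i\Gamma^i\zeta^idH^i$. The terms containing $k$ involve only $dt$ and finitely many $H^i$, and these have moments of all orders. Lemma \ref{kun}, localization and Gronwall's inequality give $\EE\sup|k|^p\le C\,\EE|\xi|^p$.

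It remains to check the Hamilton system. We have $y_T=\xi$ and $k_0=-My_0$. The integrand of $y$ against $H^i$ is $\Sigma(C^{i*}k_--G^iz^i)+\zeta^i=z^i$. By the equation for $\Sigma$, the drift of $y$ is $-(Ay+\sum_iC^iz^i+DN^{-1}D^*k)$. So \eqref{state} holds, and \eqref{Lp} follows from \eqref{dec}.
\end{proof}

In particular, for $\sigma>0$ property (a) holds exactly when $L$ has no jumps. For $\sigma=0$ it holds if $\nu$ has finite support, and it fails if $\nu$ has a nonzero absolutely continuous part. Our last result shows that absolute continuity cannot be replaced by the absence of atoms in Theorem \ref{main} or in Corollary \ref{uncond}.

\begin{thm}\label{haar}
Let $I$ be a nondegenerate compact interval with $0\notin I$. There is a finite singular continuous measure $\nu\neq0$ on $I$ such that the orthonormal polynomials of $\mu=x^2\nu$ form an unconditional basis of $L^p(\mu)$ for every $1<p<\infty$. For the compound Poisson process with L\'evy measure $\nu$, estimate \eqref{Lp} holds for every finite $p>2$ under Assumption \ref{A}. Such measures are weakly dense among the finite measures on $I$.
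\end{thm}
\begin{proof}
Start with any probability measure that has $n_0$ atoms, all in the interior of $I$, and no other mass. Realize it as the law of a step function $Z_{n_0}$ on $[0,1)$, constant on the $n_0$ intervals of a partition $\mathcal P_{n_0}$. Obtain $\mathcal P_{n+1}$ from $\mathcal P_n$ by bisecting a longest interval. Let $\chi_n$ equal $1$ and $-1$ on the two halves, and zero elsewhere. Let $\mathcal E_n$ be conditional expectation given $\mathcal P_n$. For a bounded function $Z$, let $Q_n^Z$ be the orthogonal projection of $L^2[0,1)$ onto the span of $1,Z,\dots,Z^{n-1}$.

Suppose that $Z_n$ is constant on the intervals of $\mathcal P_n$, with $n$ distinct values in the interior of $I$. By polynomial interpolation, $Q_n^{Z_n}=\mathcal E_n$. For $Z$ uniformly close to $Z_n$, the Gram matrix $\mathsf G$ of $1,Z,\dots,Z^{n-1}$ is invertible, and $Q_n^Z$ has kernel
\[
\sum_{i,j=0}^{n-1}(\mathsf G^{-1})_{ij}Z(s)^iZ(s')^j.
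\]
This kernel depends continuously on $Z$ in the uniform norm. So there is $\rho_n>0$ such that $\|Z-Z_n\|_\infty\le\rho_n$ makes the kernels of $Q_n^Z$ and $\mathcal E_n$ differ by at most $2^{-n}$.

Decrease $\rho_n$ so that $3\rho_n$ is less than all distances between distinct values of $Z_n$, and less than their distances to the endpoints of $I$. If $n>n_0$, require also $\rho_n\le\rho_{n-1}/2$. Put
\[
Z_{n+1}=Z_n+\tfrac12\rho_n\chi_n.
\]
This function has $n+1$ distinct values in the interior of $I$, so the construction continues.

The uniform limit $Z$ satisfies $\|Z-Z_n\|_\infty\le\rho_n$ for all $n\ge n_0$. Let $\mu$ be its law and put $\nu=x^{-2}\mu$. Distinct intervals of $\mathcal P_n$ have disjoint images under $Z$, and their lengths tend to zero. Hence $\mu$ has no atoms.

The map $f\mapsto f\circ Z$ preserves $L^p$ norms. For finite $S\subset(n_0,\infty)$,
\[
(P_Sf)\circ Z=\sum_{n\in S}(Q_n^Z-Q_{n-1}^Z)(f\circ Z).
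\]
The operator on the right differs from the martingale transform $\sum_{n\in S}(\mathcal E_n-\mathcal E_{n-1})$ by an operator whose kernel is bounded by $3$. By Burkholder's inequality \cite{Bur}, it is bounded on $L^p$ uniformly in $S$. The projections $P_{\{i\}}$, $i\le n_0$, are also bounded. Polynomials are dense in $L^p(\mu)$, so $(\varphi_i)$ is an unconditional basis. By Corollary \ref{uncond}, $\mu$ is singular.

Fatou's lemma extends the bound to infinite $S$. Since $0\notin I$, the norms $[\,\cdot\,]_p$ and $\|\cdot\|_{L^p(\mu)}$ are equivalent. So \eqref{U} holds and Theorem \ref{crit} applies. Density follows because the initial atomic measure is arbitrary, $\rho_{n_0}$ can be arbitrarily small, and $\mu$ can be multiplied by any positive constant.
\end{proof}

To sum up, the square integrability obtained in \cite{TZ} cannot be improved, even for bounded terminal values, for any process with jumps admitted there. The same holds for pure jump processes with an exponential moment whose L\'evy measure is not singular. For pure jump processes with singular L\'evy measure, the validity of \eqref{Lp} under Assumption \ref{A} is decided by \eqref{U}. We do not have a geometric description of the singular measures that satisfy this condition.

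\end{document}
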